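# The Slater condition for the minimum weight design of a clamped beam under a load of one sign

Claude

*Autonomous unpublished manuscript*

When the weight of a beam or a plate is minimized under a pointwise bound on the deflection, the optimality system and the convergence of the discretizations can be derived from a linearized Slater hypothesis. We ask whether a bound on the slope of the design can make this hypothesis false. For a clamped beam whose stiffness is an integer power $n\ge2$ of the design and whose load has one sign, we prove that it cannot: the hypothesis holds at every feasible design that stays below its upper bound. Next we look for an element that realizes it. Adding a constant to the optimal design, as Casas suggested in 1990, may increase the maximal deflection. A horizontal thickening works instead, at every nonconstant normal solution whose deflection reaches the bound at a single point; this part also covers convex plates and arbitrary loads. Finally we allow the upper bound to be active for the beam under a load of one sign. The hypothesis then fails at a solution only for a null set of deflection limits, which is finite for point loads and piecewise polynomial loads. Two examples with a discontinuous minimum weight show that neither assumption of the first result can be dropped.

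## 1. Setting of the problems

We study the two problems of E. Casas [4]. Given $0<a<b$, $c>0$ and a load $f\in H^{-2}(\Omega)$, $f\neq0$, let

$$U_{ad}=\{u\in C^{0,1}(\overline\Omega): a\le u\le b,\ |\nabla u|\le c\}.$$

The deflection $y_u\in H^2_0(\Omega)\subset C(\overline\Omega)$ of a design $u$ is defined by

$$\int_\Omega u^n B(y_u,\phi)\,dx=\langle f,\phi\rangle\qquad\forall\phi\in H_0^2(\Omega),$$

where the material constants have been absorbed in $f$, and $n$ and $B$ are specified below. The problem is

$$(P_\delta)\qquad \min\ J(u)=\int_\Omega u\,dx\quad\text{subject to}\quad u\in U_{ad},\quad \Phi(u):=\|y_u\|_\infty\le\delta .$$

By compactness it has a solution for every $\delta\ge\delta_0:=\min_{U_{ad}}\Phi$. We denote its value by $V(\delta)$.

### 1.1. Beam

Here $\Omega=(0,L)$, $B(y,\phi)=y''\phi''$ and $n\ge2$ is an integer. The beam of [4] has $n=2$, and a rectangular section of fixed width gives $n=3$. For the classical work on beams with deflection constraints see R.L. Barnett [1], N.C. Huang and H.T. Tang [7], and R.T. Shield and W. Prager [11].

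### 1.2. Plate

Here $\Omega\subset\mathbb R^2$ is bounded, open and convex, $n=3$, and

$$B(y,\phi)=\nu\Delta y\Delta\phi+(1-\nu)\nabla^2y:\nabla^2\phi,\qquad 0<\nu<1/2.$$

On the role of the slope constraint in this problem see F. Niordson [10].

### 1.3. The Slater hypothesis

The map $u\mapsto y_u$ is smooth on the positive functions of $C(\overline\Omega)$, by the implicit function theorem [4, Theorem 1]. Its derivative $z_v\in H_0^2(\Omega)$ in the direction $v$ satisfies

$$\int_\Omega u^nB(z_v,\phi)\,dx=-n\int_\Omega u^{n-1}v\,B(y_u,\phi)\,dx\qquad\forall \phi\in H_0^2(\Omega).\tag{1.1}$$

The Slater condition at a feasible design $u$ is

$$(S)\qquad \exists\,u_0\in U_{ad}\ \text{ such that }\ \|y_u+z_{u_0-u}\|_\infty<\delta ,$$

and we call $u_0$ a *Slater element*. If (S) holds at a solution, that solution is *normal*: it satisfies the optimality system with the multiplier of the cost equal to one (J.F. Bonnans and E. Casas [3]; see [4, Theorems 3 and 4]). Condition (S) is also the hypothesis of the convergence theorem for the finite element approximations [4, Theorem 5].

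In [4, Remarks 1], (S) is verified at a solution $\bar u$ for which neither the upper bound nor the slope constraint is active, by taking $u_0=(1+\epsilon)\bar u$. For loads of one sign Casas suggests that $u_0=\bar u+\epsilon$, which respects the slope constraint, should often serve. This raises the question studied here: *under a load of one sign, can the slope constraint destroy (S)?* The difficulty is that a clamped beam is statically indeterminate, so that adding material at the wrong place increases its maximal deflection.

We know of no earlier verification of (S) for these problems with an active slope constraint. The general results available to us are of two other kinds. Normality holds for almost every $\delta$ (F.H. Clarke [5], and [3]). In finite dimension, constraint qualifications hold generically (A.D. Ioffe [8]; J. Bolte, A. Hochart and E. Pauwels [2]). Neither kind says anything about a given $\delta$.

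In Section 2 we describe the designs at which (S) fails, and in Section 3 we answer the question in the negative for the beam. Section 4 deals with the choice of $u_0$ and is the only one whose theorems concern the plate. The exceptional values of $\delta$ are studied in Section 5.

## 2. Sensitivity analysis and stationary designs

Suppose that $|y_u|$ attains its maximum at a single point $x^*$. Let $p$ be the deflection of the design $u$ under the point load $\operatorname{sign}(y_u(x^*))\,\delta_{[x^*]}$, and put

$$\psi=u^{n-1}B(y_u,p)\in L^1(\Omega).$$

We say that $u\in U_{ad}$ is *stationary* if $\int_\Omega\psi\,(v-u)\,dx\le0$ for all $v\in U_{ad}$.

**LEMMA 1** *In this situation*

$$\Phi'(u)v=-n\int_\Omega\psi v\,dx,\qquad \int_\Omega\psi u\,dx=\Phi(u).$$

*If $u$ is feasible for $(P_\delta)$, then (S) fails at $u$ if and only if $u$ is stationary and $\Phi(u)=\delta$.*

**Proof.** Let $s=\operatorname{sign}y_u(x^*)$. If $z^\epsilon\to z$ uniformly as $\epsilon\downarrow0$, the maximum points of $|y_u+\epsilon z^\epsilon|$ tend to $x^*$. Hence

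$$\|y_u+\epsilon z^\epsilon\|_\infty=\Phi(u)+\epsilon\,s\,z(x^*)+o(\epsilon).\tag{2.1}$$

Taking $\phi=p$ in (1.1) and in the state equation gives $s\,z_v(x^*)=-n\int\psi v$ and the two formulas.

If $\Phi(u)<\delta$, then $u$ itself is a Slater element. If $\Phi(u)=\delta$, a Slater element must satisfy $\int\psi(u_0-u)>0$. Conversely, if $\int\psi(v-u)>0$ for some $v\in U_{ad}$, then $u+\epsilon(v-u)$ is a Slater element for small $\epsilon$, by (2.1). □

In the rest of this section and in the next one we consider the beam under a load of one sign, and we may assume $f\ge0$. We write

$$w=u^{-n},\qquad M=u^ny_u'',\qquad m=u^np'',\qquad\text{so that}\quad \psi=Mm\,u^{-n-1}.$$

This is the product of moments of the unit load method [1], [11]. The following sign properties are classical.

**LEMMA 2** *Let $u$ be positive and continuous. There is a unique $x^*\in(0,L)$ such that $y_u'>0$ on $(0,x^*)$ and $y_u'<0$ on $(x^*,L)$. The functions $M$ and $m$ are convex, and $m$ is affine on each side of $x^*$. There are points*

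$$0<\xi<x^*<\xi'<L,\qquad 0<\zeta<x^*<\zeta'<L$$

*such that $M<0$ on $(\xi,\xi')$, $M>0$ outside $[\xi,\xi']$, $m<0$ on $(\zeta,\zeta')$ and $m>0$ outside $[\zeta,\zeta']$. Moreover $\Phi$ is of class $C^1$.*

**Proof.** Since $M''=f$, the function $M\in L^2(0,L)$ is convex and not zero. The boundary conditions give

$$\int_0^L wM\,dx=\int_0^Lx\,wM\,dx=0.\tag{2.2}$$

Thus $\{M<0\}$ is a nonempty interval $(\xi,\xi')$. If $\xi=0$, then $(x-\xi')M\ge0$, contrary to (2.2); similarly $\xi'<L$. By convexity $M>0$ outside $[\xi,\xi']$.

So $y_u'$ increases from $0$, decreases, and increases to $0$, which gives $x^*$. The same argument applies to $m$, which also satisfies (2.2) and has its only corner at $x^*$. Being unique, $x^*$ depends continuously on $u$. Then so does $\psi\in L^1(0,L)$, and $\Phi$ is of class $C^1$. □

Let $Z_1$ be the closed interval with ends $\xi,\zeta$, and $Z_2$ the one with ends $\xi',\zeta'$. Then $\psi<0$ in their interiors and $\psi>0$ outside $Z_1\cup Z_2$. In particular $\psi$ has at most four zeros.

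**LEMMA 3** *If $u$ is stationary, there exists $\Psi\in C([0,L])$, with $\Psi(0)=\Psi(L)=0$, such that:*

1. *On $\{\Psi\ne0\}$ we have $u'=-c\operatorname{sign}\Psi$ and $\Psi'=\psi$.*
2. *The design $u$ is constant on every interval where $\Psi$ vanishes.*
3. *If $\max u<b$, then $\Psi(x)-\int_0^x\psi$ is nondecreasing.*

*Every component of $\{\Psi\neq0\}$ contains a zero of $\psi$, and $u$ is piecewise affine with at most nine pieces.*

**Proof.** The design $u$ maximizes $\int\psi v$ over $U_{ad}$, and the constant $(a+b)/2$ satisfies the two bounds strictly. By the multiplier rule for convex problems, there are nonnegative measures $\mu_a,\mu_b$, carried by $\{u=a\}$ and $\{u=b\}$, such that $u$ maximizes

$$\int v\,d\omega,\qquad \omega=\psi\,dx+\mu_a-\mu_b,$$

among all $v$ with $|v'|\le c$. Adding constants to $v$ shows that $\omega([0,L])=0$. Put $\Psi(x)=\omega([0,x])$, with $\Psi(0-)=\Psi(L+)=0$. Then $\int v\,d\omega=-\int\Psi v'$, so $u'=-c\operatorname{sign}\Psi$ almost everywhere on $\{\Psi\ne0\}$.

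If $u(x)=a$, this forces $\Psi(x+)\le0\le\Psi(x-)$, whereas the jump of $\Psi$ at $x$ is $\mu_a(\{x\})\ge0$. Hence both limits are zero. The points where $u=b$ are treated in the same way. So $\Psi$ is continuous, it vanishes where $u\in\{a,b\}$, and $\Psi'=\psi$ where $a<u<b$.

This proves 1, and also 2, because $\psi$ vanishes on no interval. Assertion 3 holds because then $\mu_b=0$. Finally, $\psi$ has integral zero on each component of $\{\Psi\ne0\}$, so each component contains a zero of $\psi$, and there are at most four of them. □

## 3. Verification of the Slater condition

**THEOREM 1** *Consider the beam, with $n\ge2$ an integer and a load of one sign. Every stationary design attains the value $b$. Consequently, for all $a$, $c$ and $\delta$, condition (S) holds at every feasible design with $\max u<b$.*

**Proof.** Suppose that $u$ is stationary and $\max u<b$. We will show that $u$ has a valley between two ramps on each of which $\psi$ has integral zero, and that this is incompatible with the convexity of $M$.

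*Step 1. The shape of $u$.* Reflecting the beam replaces $\Psi$ by $-\Psi(L-\cdot)$, so we may assume $\Psi(x^*)\le0$. By Lemma 3, $\Psi$ is strictly increasing on each interval where $\psi>0$. Hence $\Psi>0$ on $(0,\min Z_1]$ and $\Psi<0$ on $[\max Z_1,x^*)$.

In particular $\xi\ne\zeta$, and the first and last zeros $x_1\le x_2$ of $\Psi$ in $Z_1$ are interior to $Z_1$. As $\psi$ has no zero between them, $\Psi=0$ on $[x_1,x_2]$.

Let $x_3$ be the first zero of $\Psi$ in $[x^*,L]$. If $x_3>\min Z_2$, then $\Psi$ is negative and decreasing on $Z_2$, and afterwards it increases strictly to $\Psi(L)=0$. Therefore

$$x_3\le\min Z_2\qquad\text{or}\qquad x_3=L.\tag{3.1}$$

The slope of $u$ is $-c$ on $(0,x_1)$, $0$ on $(x_1,x_2)$ and $c$ on $(x_2,x_3)$. Moreover

$$\int_0^{x_1}\psi\,dx=0,\qquad\int_{x_2}^{x_3}\psi\,dx=0,\qquad \int_{x^*}^{x_3}\psi\,dx\ge0.\tag{3.2}$$

*Step 2. Two identities.* We use the variable $t=1+c(x-x_2)/u(x_2)$, divide $u$ by $u(x_2)$, and multiply $m$ by a positive constant. The points $0,x_1,x_2,x^*,x_3,L$ become

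$$t_0<t_1=1-k\le1<X\le t_3\le R,\qquad k\ge0,$$

and we keep the names $\xi,\zeta,\xi',\zeta'$ for the zeros. With $I=(t_0,t_1)$ we now have

$$u=2-k-t\ \text{ on } I,\qquad u=1\ \text{ on }[t_1,1],\qquad u=t\ \text{ on }[1,t_3],\qquad m=\zeta-t\ \text{ on }[t_0,X].$$

Thus $m=u+A$ on $I$, where $A=k+\zeta-2$. The function $Y(t)=\int_{t_0}^twM$ is positive on $(t_0,X)$ and vanishes at $X$ and at $R$.

Define the linear functionals

$$F(\phi)=\int_{t_1}^1\phi\,dt+\int_1^X\phi\,t^{-n}dt-A\int_I\phi\,u^{-n-1}dt,$$

$$G(\phi)=\int_{t_1}^1\phi\,dt+\zeta\int_1^X\phi\,t^{-n-1}dt-A\int_I\phi\,u^{-n-1}dt.$$

The first relation in (3.2) reads $\int_IwM=-A\int_IMu^{-n-1}$, so $F(M)=Y(X)=0$. Also $G(M)-F(M)=\int_1^X\psi$. Putting $N=-M$ and using the rest of (3.2), we obtain

$$F(N)=0,\qquad G(N)=T:=\int_X^{t_3}\psi\,dt\ge0.\tag{3.3}$$

*Step 3. The case $\zeta<\xi$.* Here $t_0<\zeta<t_1\le1<\xi$. We show that $G(M)>0$, contrary to (3.3).

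If $\zeta>0$, an integration by parts gives

$$G(M)=\int_1^X\psi\,dt=-\int_1^XY'\Big(1-\frac\zeta t\Big)dt=(1-\zeta)Y(1)+\zeta\int_1^X\frac{Y}{t^2}\,dt>0.$$

Suppose $\zeta\le0$. By convexity, $M\ge M(1)>0$ on $(t_0,1]$ and $M\le M(1)$ on $[1,X]$. The number $\beta=-A=u(\zeta)$ is greater than $1$, and $u$ takes all the values in $(1,\beta)$ on $I$. Since $\zeta+\beta=2-k$,

$$G(M)\ge M(1)\Big[k+\frac\zeta n+\frac{\beta(1-\beta^{-n})}n\Big]=\frac{M(1)}n\big[(n-1)k+2-\beta^{1-n}\big]>0 .$$

*Step 4. The case $\xi<\zeta$: a lower bound for $T$.* Now $\xi<t_1\le1<\zeta<X$. The first relation in (3.2) gives

$$0=\int_IY'\Big(1+\frac Au\Big)dt=(1+A)Y(t_1)-A\int_I\frac{Y}{u^2}\,dt .$$

Since $1+A=m(t_1)>0$, it follows that $A>0$.

The function $N$ is concave, and positive on $[t_1,X]$. Its chord through the points $t_1$ and $X$ is

$$\Lambda=\alpha_1\Lambda_1+\alpha_2\Lambda_2,\qquad\Lambda_1=t-t_1,\quad\Lambda_2=X-t,\quad\alpha_1,\alpha_2>0 .$$

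We have $N\ge\Lambda$ on $[t_1,X]$ and $N\le\Lambda$ elsewhere. As $A$ and $\zeta$ are positive, (3.3) yields

$$F(\Lambda)\le0,\qquad G(\Lambda)\le T .$$

Since $\Lambda_1<0$ on $I$, we have $F(\Lambda_1)>0$, and therefore $F(\Lambda_2)<0$.

On $I$ we have $\Lambda_2=X+k-2+u$. Using $1/(n-1)\le2/n$,

$$\int_I\Lambda_2u^{-n-1}dt\le\frac{X+k-2}n+\frac1{n-1}\le\frac{X+k}n .$$

Also $\int_{t_1}^1\Lambda_2=k(2X+k-2)/2\ge k(2X+k-2)/n$. Consequently

$$\int_{t_1}^1\Lambda_2\,dt-A\int_I\Lambda_2u^{-n-1}dt\ \ge\ \frac{k(X-\zeta)-(\zeta-2)X}{n}\ \ge\ -\frac{(\zeta-2)X}n.\tag{3.4}$$

From $F(\Lambda_2)<0$ and (3.4) we deduce $(\zeta-2)X/n>\int_1^X(X-t)t^{-n}dt$. Hence

$$X>\zeta>2,\tag{3.5}$$

and, when $n=2$,

$$\zeta-2>2\Big(1-\frac{1+\log X}X\Big)>1-\log2>0.3 .\tag{3.6}$$

Next,

$$\int_1^X(X-t)t^{-n-1}dt\ge\int_1^\infty(X-t)t^{-n-1}dt=\frac Xn-\frac1{n-1}\ge\frac{X-2}n .$$

Together with (3.4), this gives $G(\Lambda_2)\ge2(X-\zeta)/n>0$. Therefore

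$$T>\alpha_1G(\Lambda_1)\ge\alpha_1\zeta\int_1^X(t-1+k)\,t^{-n-1}dt.\tag{3.7}$$

We also record that

$$N\le\alpha_1(t-1+k)\qquad\text{on }[X,R).\tag{3.8}$$

*Step 5. The first alternative in (3.1).* On $(X,t_3)$ we have $N\ge0$ and $0\le-m\le X-\zeta$. By (3.8),

$$T\le\alpha_1(X-\zeta)\int_X^\infty(t-1+k)\,t^{-n-1}dt.$$

Comparing with (3.7), we get

$$\zeta\Big(\frac1{n(n-1)}+\frac kn\Big)=\zeta\int_1^\infty\frac{t-1+k}{t^{n+1}}dt<X\int_X^\infty\frac{t+k}{t^{n+1}}dt=\frac{nX^{2-n}}{n(n-1)}+\frac{kX^{1-n}}n .$$

This is impossible, because (3.5) gives $nX^{2-n}\le2<\zeta$ and $X^{1-n}<\zeta$.

*Step 6. The second alternative in (3.1).* Now $u=t$ on $[1,R]$, and we use the relations (2.2) for $m$. Let

$$\pi(t)=\int_{t_0}^twm,\qquad q=\pi(1)>0.$$

Since $\pi(R)=0$ and $m\ge\zeta-t$ by convexity,

$$q\le\int_1^R(t-\zeta)\,t^{-n}dt.\tag{3.9}$$

If $n\ge3$, the right-hand side is at most $\frac1{n-2}-\frac\zeta{n-1}$, which is negative by (3.5). So it remains to consider $n=2$.

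In this case (3.9) reads $q\le\log R-\zeta+\zeta/R$. As $\zeta<R$,

$$e^q\le Re^{-\zeta}(1+2\zeta/R)\le Re^{-\zeta}+1 .$$

On $(t_0,1)$ we have $u\le2-t\le m$, hence $wm\ge1/(2-t)$ and $0\le\pi(t)\le q-\log(2-t)$. It follows that

$$-\int_{t_0}^1t\,wm\,dt=-q+\int_{t_0}^1\pi\,dt\le\int_1^{e^q}(q-\log s)\,ds\le e^q-1\le Re^{-\zeta}.$$

Moreover $-\int_1^Xt\,wm\,dt=\int_1^X(1-\zeta/t)\,dt\le X-\zeta$. Since $\int_{t_0}^Rt\,wm\,dt=0$, we conclude that

$$\int_X^R\frac mt\,dt\le Re^{-\zeta}+X-\zeta .\tag{3.10}$$

On $[X,R]$ the function $m$ is affine and increasing, with its zero at $\zeta'>0$. So, for some $S>0$,

$$\frac mt=-\Big(1-\frac\zeta X\Big)+S\Big(\frac1X-\frac1t\Big),$$

and (3.10) becomes

$$\frac SR\int_X^R\Big(\frac1X-\frac1t\Big)dt\le1+e^{-\zeta}-\frac\zeta X .\tag{3.11}$$

We now estimate $T=\int_X^RwM\,(m/t)\,dt$. Since $\int_X^RwM=Y(R)-Y(X)=0$, any constant can be added to $m/t$. Using (3.8) and $t-1+k\le(1+k)t$,

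$$T=S\int_X^R\frac N{t^2}\Big(\frac1t-\frac1R\Big)dt\le\alpha_1(1+k)\,S\int_X^R\frac1t\Big(\frac1t-\frac1R\Big)dt .$$

The last integral equals

$$\frac1X-\frac1R-\frac1R\log\frac RX=\frac1R\int_X^R\Big(\frac1X-\frac1t\Big)dt.$$

Therefore (3.11) gives

$$T\le\alpha_1(1+k)\Big(1+e^{-\zeta}-\frac\zeta X\Big).$$

On the other hand, (3.7) gives

$$T>\alpha_1\zeta\Big[\frac12\Big(1-\frac1X\Big)^2+\frac k2\Big(1-\frac1{X^2}\Big)\Big]\ge\alpha_1(1+k)\Big(\frac\zeta2-\frac\zeta X\Big).$$

Thus $\zeta-2<2e^{-\zeta}<2e^{-2}<0.28$, which contradicts (3.6).

All the cases are excluded, so $\max u=b$. The last assertion follows from Lemma 1. □

## 4. Choice of the Slater element

Let $\bar u$ be a solution of $(P_\delta)$ whose deflection reaches the bound at a single point. The multiplier of the state constraint is then a Dirac mass. So $\bar u$ is normal exactly when there is $\lambda\ge0$ such that

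$$\int_\Omega(1-\lambda\psi)(v-\bar u)\,dx\ge0\qquad\forall v\in U_{ad}.\tag{4.1}$$

### 4.1. Horizontal thickening

For $u\in U_{ad}$ we consider the usual dilation and erosion,

$$u^\epsilon(x)=\max_{x'\in\overline\Omega,\ |x'-x|\le\epsilon}u(x'),\qquad u_\epsilon(x)=\min_{x'\in\overline\Omega,\ |x'-x|\le\epsilon}u(x').$$

If $\Pi$ is the projection onto the convex set $\overline\Omega$, then $u^\epsilon=\max_{|e|\le\epsilon}u(\Pi(\cdot+e))$. Hence $u^\epsilon\in U_{ad}$, and likewise $u_\epsilon\in U_{ad}$.

**THEOREM 2** *Consider the beam or the plate, with any load. Let $\bar u$ be a nonconstant solution of $(P_\delta)$ such that $|y_{\bar u}|=\delta$ at exactly one point. The following are equivalent:*

1. *$\bar u$ is normal.*
2. *(S) holds at $\bar u$.*
3. *$\bar u^\epsilon$ is a Slater element for all sufficiently small $\epsilon>0$.*

**Proof.** Clearly 3 implies 2, and 2 implies 1 by [3], [4, Theorem 3]. Assume (4.1). The quotients

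$$v_\epsilon=\frac{\bar u^\epsilon-\bar u}\epsilon\qquad\text{and}\qquad\frac{\bar u-\bar u_\epsilon}\epsilon$$

are bounded by $c$, and both tend to $|\nabla\bar u|$ at every point of differentiability of $\bar u$. Taking $v=\bar u_\epsilon$ in (4.1) and passing to the limit, we get

$$\lambda\int_\Omega\psi\,|\nabla\bar u|\,dx\ge\int_\Omega|\nabla\bar u|\,dx>0 .$$

By (1.1) and dominated convergence, $z_{v_\epsilon}\to z_{|\nabla\bar u|}$ in $H_0^2(\Omega)$. Then (2.1) gives, for small $\epsilon$,

$$\|y_{\bar u}+z_{\bar u^\epsilon-\bar u}\|_\infty=\delta-n\epsilon\int_\Omega\psi\,|\nabla\bar u|\,dx+o(\epsilon)<\delta .\qquad\square$$

**COROLLARY 1**

1. *For the beam under a load of one sign, $\bar u^\epsilon$ is a Slater element, for small $\epsilon$, at every nonconstant solution with $\max\bar u<b$.*
2. *For the beam or the plate, with any load, and for almost every $\delta\ge\delta_0$, condition (S) holds at every solution whose deflection reaches the bound at no more than one point.*

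**Proof.** A solution with $\Phi(\bar u)<\delta$ is the constant $a$, and it satisfies (S). So the first assertion follows from Lemma 2 and Theorems 1 and 2.

For the second we use the argument of Clarke [5]. The monotone function $V$ is differentiable almost everywhere. Let $\delta>\delta_0$ be a point of differentiability different from $\Phi(b)$, and let $\bar u$ be a solution with one contact point. We have $J(u)\ge V(\Phi(u))$ on $U_{ad}$, with equality at $\bar u$. Differentiating along segments gives (4.1) with $\lambda=-nV'(\delta)$.

If $\bar u$ is nonconstant, Theorem 2 applies. If it is constant, then $\bar u<b$, and $(1+\epsilon)\bar u$ is a Slater element. □

### 4.2. Uniform thickening

**THEOREM 3** *Consider the beam under a load of one sign.*

1. *Let $\bar u$ be a solution with $\max\bar u<b$. If $\min\bar u>a$, or if $\max\bar u\le\frac32\min\bar u$, then $\bar u+\epsilon$ is a Slater element for small $\epsilon>0$.*
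2. *For every integer $n\ge2$ there are data $a,b,c,\delta$ and a single point load such that every solution satisfies*

$$\max\bar u<b,\qquad\Phi(\bar u)=\delta,\qquad\frac d{d\epsilon}\Phi(\bar u+\epsilon)\Big|_{\epsilon=0}>0.$$

*In particular, no $\bar u+\epsilon$ with $\epsilon>0$ is then a Slater element.*

**Proof.** We begin with a formula for the deflection, valid for any measurable $u$ lying between two positive constants. Fix a convex $\phi$ with $\phi''=f\ge0$, let $\chi(t)=(t-x)_+$, and write

$$[\phi]=\det\big(1,\ t_i,\ \phi(t_i)\big)_{i=1,2,3}.$$

By (2.2), $y_u(x)$ is the scalar product in $L^2(w\,dt)$ of the components of $\phi$ and $\chi$ orthogonal to the affine functions. This is a quotient of two Gram determinants, and the composition formula for determinants [9] gives

$$y_u(x)=\frac{\displaystyle\int_{t_1<t_2<t_3}[\phi]\,[\chi]\,w(t_1)w(t_2)w(t_3)\,dt}{\displaystyle\int_{t_1<t_2}(t_2-t_1)^2\,w(t_1)w(t_2)\,dt}.\tag{4.2}$$

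By convexity $[\phi]\ge0$ and $[\chi]\ge0$.

*Proof of 1.* We may assume $\Phi(\bar u)=\delta$, and we must show that $\int\psi>0$. If $\min\bar u>a$, then (4.1) holds by Theorem 1, and the choices $v=\bar u\pm\epsilon$ give $\lambda\int\psi=L$.

In the other case, logarithmic differentiation of (4.2) gives

$$\frac d{d\epsilon}\log y_{\bar u+\epsilon}(x)\Big|_{\epsilon=0}\le-n\Big(\frac3{\max\bar u}-\frac2{\min\bar u}\Big),\qquad 0<x<L.$$

The inequality is strict if $\bar u$ is nonconstant, and the right-hand side is negative if $\bar u$ is constant. Hence the derivative is negative at every $x$, in particular at $x^*$.

*Proof of 2.* Take $L=a=1$ and $f=\delta_{[s]}$, with $0<s\le1/5$. Below, $C$ and $\kappa$ are positive constants independent of $s$.

First we show that

$$u\ge1,\quad J(u)\le2\quad\Longrightarrow\quad\Phi(u)\ge\Phi_0:=\kappa s^{n+2}.\tag{4.3}$$

Use (4.2) with $\phi=(s-t)_+$ and $x=3/5$. The denominator is at most $1$. In the numerator keep only

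$$t_1\in(0,s/2),\qquad t_2\in(1/5,2/5),\qquad t_3\in(4/5,1).$$

There $[\phi]\ge s/5$ and $[\chi]\ge1/50$. By Jensen's inequality, $\int_Ew\ge2^{-n}|E|^{n+1}$ for every interval $E$. This proves (4.3).

Next let $u$ be equal to $1$ on $(0,s)$, to $s^3$ on $(s,2s)$, and to $s$ on $(2s,1)$. Then $J(u)\le3s$. Fix a function $\varphi\in H^2(0,\infty)$ with $\varphi(0)=\varphi'(0)=0$, $\varphi''=1-t$ on $(0,1)$, and $\varphi=0$ on $[2,\infty)$. Put $y^0(t)=s^3\varphi(t/s)$ and $e=y_u-y^0$.

Since $\int_0^s(y^0)''e''=e(s)$, the state equation gives

$$\int_0^1u^n(e'')^2dt=-s^{3n}\int_s^{2s}(y^0)''e''dt,\qquad\text{whence}\qquad\int_0^1u^n(e'')^2dt\le Cs^{3n+3}.$$

Thus $\int_0^{2s}(e'')^2\le Cs^3$ and $\int_{2s}^1(e'')^2\le Cs^{2n+3}$. Integrating from the two clamped ends, we get $|e|\le Cs^3$. Therefore

$$J(u)^n\Phi(u)\le Cs^{n+3}<\Phi_0$$

for a sufficiently small $s$, which we now fix.

By (4.2), this strict inequality survives a smoothing of $u$. It is also invariant under multiplication of $u$ by a constant. So it holds for some Lipschitz function $u_*\ge2$. Choose $c>0$ with $|u_*'|\le c$, and choose $q>n$ so close to $n$ that $\mathcal R(u_*)<\Phi_0$, where

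$$\mathcal R(u)=(J(u)-1)^q\,\Phi(u).$$

We minimize $\mathcal R$ on the set $\{u\ge1,\ |u'|\le c,\ J(u)\ge2\}$. If $J(u)\to\infty$ in this set, then $u/J(u)\to1$ uniformly, so $J(u)^n\Phi(u)\to\Phi(1)>0$ and $\mathcal R(u)\to\infty$. Hence minimizers exist and are uniformly bounded. Take $b$ strictly above this bound, and let $\delta$ be the value of $\Phi$ at one minimizer. Then $\delta\le\min\mathcal R<\Phi_0$.

By (4.3), every solution $\bar u$ of $(P_\delta)$ has $J(\bar u)>2$. It is therefore a minimizer of $\mathcal R$, with $\Phi(\bar u)=\delta$ and $\max\bar u<b$. Differentiating $\log\mathcal R$ in the admissible direction $1-\bar u$, we obtain

$$-q+\frac n\delta\int_0^1\psi\,(\bar u-1)\,dx\ge0 .$$

Since $\int\psi\bar u=\delta$, this means $\int\psi\le\delta(1-q/n)<0$. Lemma 1 completes the proof. □

## 5. The exceptional values of δ

We return to the beam and allow the upper bound to be active. Let $\Sigma$ be the set of $\delta\ge\delta_0$ for which (S) fails at some solution of $(P_\delta)$. It always contains $\delta_0$.

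**THEOREM 4** *Suppose that the load has one sign.*

1. *At every solution, (S) is equivalent to normality, and $\Sigma$ has measure zero.*
2. *If $b>a+cL/2$, then $\Sigma\subset[\delta_0,\Phi(b-cL/2)]$.*
3. *If $f$ is the sum of finitely many point loads and a piecewise polynomial function, then $\Phi$ takes only finitely many values on the stationary designs. In particular $\Sigma$ is finite.*

**Proof.** *Proof of 1.* The equivalence is Theorem 2 for nonconstant solutions, and constant solutions below $b$ have both properties. If $\bar u\equiv b$ is a solution, (4.1) would give $\lambda\psi\ge1$ everywhere. This is impossible because $\psi$ has zeros, so both properties fail. The statement on the measure follows from Corollary 1.

*Proof of 2.* If $\delta>\Phi(b-cL/2)$, some constant smaller than $b-cL/2$ is feasible. The mean of any solution is then smaller than $b-cL/2$, so its maximum is smaller than $b$, and Theorem 1 applies.

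*Proof of 3.* By Lemma 3, every stationary design has the form

$$u_\sigma(x)=\sigma_0+\sum_{j=1}^9\sigma_j(x-\sigma_{9+j})_+,\qquad\sigma\in\mathbb R^{10}\times[0,L]^9 .$$

The set $\mathcal P$ of parameters for which $u_\sigma\in U_{ad}$ is semialgebraic.

We use two known results. The structure $(\mathbb R,+,\cdot,\exp)$ is o-minimal (A.J. Wilkie [12]). Every set definable in an o-minimal structure on the real field is a finite union of connected $C^1$ submanifolds (L. van den Dries and C. Miller [6]). For their use with constraint qualifications in finite dimension, compare [2].

For a piecewise affine design, the deflection is computed by solving the linear system (2.2) and integrating polynomials divided by powers of affine functions. Only rational functions and logarithms appear. Thus $\Phi((1-t)u_\sigma+tu_\tau)$ is a definable function of $(\sigma,\tau,t)\in\mathcal P^2\times[0,1]$, and the set

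$$\mathcal K=\{\sigma\in\mathcal P:\ \Phi'(u_\sigma)(u_\tau-u_\sigma)\ge0\ \ \forall\tau\in\mathcal P\}$$

is definable. It contains the parameters of all stationary designs.

For $\sigma,\tau\in\mathcal K$ we have

$$\Phi'(u_\tau)(u_\tau-u_\sigma)\le0\le\Phi'(u_\sigma)(u_\tau-u_\sigma).$$

The map $\sigma\mapsto u_\sigma$ is locally Lipschitz into $C([0,L])$, and $\Phi$ is of class $C^1$. Hence $\Phi(u_\tau)-\Phi(u_\sigma)=o(|\tau-\sigma|)$ as $\tau\to\sigma$ in $\mathcal K$. So $\Phi(u_\sigma)$ is constant on each of the finitely many submanifolds that make up $\mathcal K$. □

If (S) holds at one solution $\bar u$, then $\Phi(\bar u+t(u_0-\bar u))<\delta$ for small $t>0$, and so $V$ is continuous from the left at $\delta$. The next theorem therefore shows that neither assumption of Theorem 1 can be omitted, even when $\delta>\delta_0$.

**THEOREM 5** *For every integer $n\ge2$ there are beam problems in which $V$ is discontinuous from the left at some $\delta>\delta_0$, so that (S) fails at every solution, of each of the following two kinds:*

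1. *The load consists of three positive point loads. In this case no solution is normal.*
2. *The load changes sign, and every solution satisfies $\max\bar u<b$.*

**Proof.** *Proof of 1.* We place the beam on $(-1,1)$ and take $b=1$, $c=1/r$ with $r<1$, and

$$f=\delta_{[0]}+\theta g,\qquad g=32\,(\delta_{[-3/4]}+\delta_{[3/4]}),\qquad\theta\ge0 .$$

For a load $\phi$, let $y_u^\phi$ be the deflection of the design $u$, and let $M_\phi$ be the moment of the design $u\equiv1$. Then $m_1:=M_{\delta_{[0]}}=\frac12(|x|-\frac12)$, and $M_g=-1$ on $[-3/4,3/4]$. So on this interval $M_f=\frac12(|x|-\frac12-2\theta)$. Symmetric designs have their maximal deflection at $0$, by Lemma 2.

The principles of potential and complementary energy show that the quadratic form $D(\phi)=\langle\phi,y_u^\phi-y_1^\phi\rangle$ satisfies

$$0\le\int(1-u^n)M_\phi^2\,dx\le D(\phi)\le\int(u^{-n}-1)M_\phi^2\,dx .$$

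By the Cauchy–Schwarz inequality for $D$,

$$\Phi(u)-\Phi(1)\ge y_u(0)-y_1(0)\ge D(\delta_{[0]})-\theta\sqrt{D(\delta_{[0]})\,D(g)} .\tag{5.1}$$

Let $q=2-J(u)=\int(1-u)$. The set $\{|m_1|<q/16\}$ has measure at most $q/2$, so $D(\delta_{[0]})\ge q^3/512$. If $\min u\ge1/2$, then also $D(g)\le Cq$, with $C$ depending only on $n$. Hence there is $\kappa>0$, depending only on $n$, such that

$$\theta\le\kappa r,\quad\min u\ge\tfrac12,\quad q\ge\tfrac r{16}\quad\Longrightarrow\quad\Phi(u)>\Phi(1).\tag{5.2}$$

On the other hand, $\min u\le1/2$ implies $q\ge r/8$, by the slope constraint.

For $a<1/2$ consider the continuous function

$$H(\theta)=\min\{\Phi(u):u\in U_{ad},\ \min u\le1/2\}-\Phi(1).$$

By (5.1), $H(0)>0$. For $\theta=\kappa r$ and small $r$, we test with the notched design

$$u(x)=\min\Big\{1,\ a+\frac1r\Big|\,|x|-\frac12-\theta\,\Big|\Big\}.$$

Put $\omega=u^{-n}-1$. By symmetry and (2.2), the moment of this design is $M_f-\int_0^1\omega M_f\big/\big(1+\int_0^1\omega\big)$. Therefore

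$$\Phi(u)-\Phi(1)=2\int_0^1\omega M_fm_1-\frac{2\int_0^1\omega M_f\int_0^1\omega m_1}{1+\int_0^1\omega}=\frac{r^3}2\Big(I_2-\frac{\kappa^2I_0}{1+rI_0}\Big),$$

where

$$I_j=2\int_0^{1-a}t^j\big((a+t)^{-n}-1\big)\,dt .$$

As $a\to0$ we have $I_2/I_0\to0$. Fix $a$ with $I_2<\kappa^2I_0/2$. Then fix $r$ so small that $rI_0\le1$ and the notches lie in $0<|x|<3/4$. With these choices $H(\kappa r)<0$, so $H(\theta)=0$ for some $\theta\in(0,\kappa r)$.

Take this $\theta$ and $\delta=\Phi(1)$. There is a feasible design with $\min u\le1/2$, so $V(\delta)\le2-r/8$. Any design with $\Phi(u)<\delta$ has $\min u>1/2$, and hence $J(u)>2-r/16$ by (5.2). Such designs exist: for $u\equiv1$ the function $\psi=M_fm_1$ is negative on $(\frac12,\frac12+2\theta)$, so this design is not stationary.

Thus $\delta>\delta_0$ and $V$ jumps at $\delta$. By Theorem 4 no solution is normal.

*Proof of 2.* Take $L=a=c=1$ and $\epsilon=1/(3j)$, with $j$ a large integer. Let

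$$u_*=1+\operatorname{dist}(x,\epsilon\mathbb Z),\qquad y_*=\epsilon^2\big(1-\cos(2\pi x/\epsilon)\big)\,\mathbf 1_{[1/3,2/3]},\qquad f=(u_*^ny_*'')''\in H^{-2}(0,1) .$$

Then $\Phi(u_*)=2\epsilon^2$, and $u_*'y_*'=|y_*'|$.

Let $1\le u\le5$, $|u'|\le1$ and $\Phi(u)\le2\epsilon^2$. We have

$$y_u''=\rho\,y_*''+w\ell,\qquad\rho=(u_*/u)^n,$$

for some affine function $\ell$. On $(0,1/3)$ this reduces to $y_u''=w\ell$. Multiplying by $x^2(\frac13-x)^2\ell$ and integrating twice by parts there, we get $\|\ell\|_\infty\le C\epsilon^2$. Since $\int_0^1y_u''=0$, it follows that

$$C\epsilon^2\ge-\int_0^1\rho\,y_*''\,dx=\int_0^1\rho'y_*'\,dx\ge n\int_0^1\rho\,|y_*'|\Big(\frac1{u_*}-\frac1u\Big)dx .$$

If $\min u\ge2$, the right-hand side is at least a fixed positive multiple of $\epsilon$. So, for $j$ large, every such $u$ has $\min u<2$, and then $J(u)<3$.

Let $\delta$ be the minimum of $\Phi$ on $\{1\le u\le5,\ |u'|\le1\}$. Then $0<\delta\le2\epsilon^2$. Choose $b>5$ so large that $\Phi(b)<\delta$; in particular $\delta>\delta_0$. We have $V(\delta)<3$, so all solutions satisfy $\max\bar u<4<b$.

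Every design with $\Phi(u)<\delta$ exceeds $5$ somewhere, and therefore has $J(u)>4$. Hence $V$ jumps at $\delta$. By Theorem 1, the load $f$ changes sign. □

**REMARKS 1**

1. For $n=2$ and $\delta\notin\Sigma$, Theorem 5 of [4] applies. The discrete problems, with piecewise affine designs, Hermite cubic states and the unrelaxed bound $\delta$ at the nodes, are solvable on all sufficiently fine meshes. Their values tend to $V(\delta)$, and the cluster points of their solutions solve $(P_\delta)$. For a load of one sign, Theorem 4 guarantees this from the data alone whenever $b>a+cL/2$ and $\delta>\Phi(b-cL/2)$.

2. For the plate we have proved only Theorem 2 and the second part of Corollary 1, both of which assume at most one contact point. The proof of Theorem 1 rests on the convexity of the bending moment, and we do not know whether its analogue holds for plates.
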